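# Minimax Rank Selection via Matrix Least Squares Approximation Under Gaussian Noise With Arbitrary Known Covariance

Claude

*Autonomous unpublished manuscript*

***Abstract*—Matrix least squares approximation replaces a regression loss by a quadratic form centered at an unpenalized estimate. Its rank selection theory requires the weight of that form to be a Kronecker product. This paper determines the worst-case cost of removing that requirement when the estimate is Gaussian with known covariance. Define the separation of a $p\times q$ matrix as its squared weighted distance to the matrices of lower rank. For ranks up to $\bar r$, the separation needed to select the rank is of order $\sqrt{pq}$ under Kronecker weights. We prove that its worst value over all weights is of order $\bar r\sqrt{pq}$, for all $p$, $q$, and $\bar r$, with no logarithmic gap. An explicit information criterion attains this order. No procedure can improve it, even for independent entries with known unequal variances. For large $p\le q$ and $\log^2p\le r\le p/2$, polynomially bounded variance ratios already force a loss of $r^{1-o(1)}$ in distinguishing rank $r$ from rank $r+1$.**

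***Index Terms*—Heteroscedastic noise, information criterion, least squares approximation, minimax separation, rank selection.**

## I. Introduction

CHOOSING the rank of a coefficient matrix is a basic step in multivariate regression and multitask learning, since the rank counts the factors shared by the responses. For least squares with homoscedastic errors, this step reduces to inspecting singular values and is well understood [2]–[4]. Other losses and error structures do not admit that reduction directly.

Building on Wang and Leng [5], Chang *et al.* [1] proposed penalized matrix least squares approximation (PMLSA) to treat many losses at once. Given an unpenalized estimate $\hat B$ of $B\in\mathbb R^{p\times q}$, it replaces the loss at a candidate $M$ by a multiple of

$$\sum_{j=1}^q (M_j-\hat B_j)^\top\Sigma_j^{-1}(M_j-\hat B_j),\tag{1}$$

where $\Sigma_j$ is the covariance of the $j$th column of $\hat B$. Their criterion for the rank assumes that all the $\Sigma_j$ are proportional, so that the weight in (1) is a Kronecker product. They leave open what happens when proportionality fails, as in logistic regression, and when $p$ and $q$ are large.

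We study both questions in the Gaussian model on which the approximation is based. The signal strength is the *separation* of $B$, its squared distance to the matrices of lower rank in the metric of the loss. The main findings, for a known covariance, are as follows.

1) For every covariance, a simple information criterion recovers the rank $r$ once the separation exceeds a constant multiple of $r\sqrt{pq}$.
2) The factor $r$ cannot be removed by any procedure, even if every $\Sigma_j$ in (1) is diagonal. Under Kronecker weights, a separation of order $\sqrt{pq}$ suffices at every rank. Thus the proportionality assumption changes what is statistically possible.
3) The variances used for 2) are extremely unequal. However, for large $p\le q$ and $\log^2p\le r\le p/2$, a factor $re^{-C\sqrt{\log r}}$ persists when their ratios are polynomial in $q$.

Section II introduces the model and bounds how well low-rank matrices can fit noise. Section III proves the upper and lower bounds for rank selection. Section IV discusses related work and implementation, and Section V concludes.

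## II. Matrix Least Squares Approximation With a General Weight

### A. Models

Throughout, $p\le q$ and $N=pq$. The other case follows by transposition. The letters $c,C$ denote positive absolute constants that may change from line to line.

*Assumption 1:* $\operatorname{vec}(\hat B)\sim\mathcal N(\operatorname{vec}(B),W^{-1})$, where $W$ is a known positive definite $N\times N$ matrix.

This holds exactly for generalized least squares in a full-rank Gaussian linear model with known error covariance. The sample size is absorbed into $W$. The loss (1) has a block diagonal $W$. A one-way layout with independent errors whose variances depend on both group and response gives a diagonal $W$.

Write $\|M\|_W^2=\operatorname{vec}(M)^\top W\operatorname{vec}(M)$, and define

$$R_r=\min_{\operatorname{rank}M\le r}\|\hat B-M\|_W^2,\qquad \operatorname{sep}_W(B)=\min_{\operatorname{rank}M<\operatorname{rank}B}\|B-M\|_W^2,$$

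with $\operatorname{sep}_W(0)=\infty$. The separation is twice the Kullback–Leibler divergence to the nearest model of lower rank. Up to scaling, it is also the quantity that prevents underestimation in [1, eq. (15)].

The *minimax separation* $\delta(\bar r,W)$ is the infimum of the $\delta$ for which some estimator $\hat r$ satisfies

$$\mathbb P_B(\hat r\ne\operatorname{rank}B)\le 1/4\quad\text{whenever }\operatorname{rank}B\le\bar r\text{ and }\operatorname{sep}_W(B)\ge\delta .$$

### B. Fitting Noise With a Low-Rank Matrix

For general $W$, singular values no longer determine $R_r$. We control it through an auxiliary complex inequality.

Let $\mathcal V_r$ be the set of complex $p\times q$ matrices of rank at most $r$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $ZZ^*$, where $Z$ is $p\times q$ with independent standard complex Gaussian entries. The normalized eigenvalues $x_k=\lambda_k/\sum_l\lambda_l$ have density proportional to

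$$\prod_{i<j}(x_i-x_j)^2\prod_i x_i^{q-p}\tag{2}$$

on the ordered simplex [6]. Applying [7, Th. 4.6.1] to the stacked real and imaginary parts of $Z$ gives

$$\mathbb E\max_k|\lambda_k-q|\le C\sqrt N.\tag{3}$$

*Lemma 1:* Let $\mathcal A:\mathbb C^{p\times q}\to\mathbb C^N$ be a linear bijection and $z$ a standard complex Gaussian vector. Then

$$\mathbb E\operatorname{dist}^2(z,\mathcal A\mathcal V_r)\ge\sum_{k>r}\mathbb E\lambda_k .$$

*Proof:* The cases $r=0$ and $r=p$ are trivial, so let $0<r<p$ and fix $t\in(0,1)$. We estimate the dimension of one space of polynomials from both sides.

Let $u$ be uniform on the unit sphere of $\mathbb C^N$. Let $H_d$ be the space of homogeneous polynomials of degree $d$, with norm $\|f\|^2=\mathbb E|f(u)|^2$ and dimension $h_d$. For a subspace $F$, put

$$K_F(u)=\max\{|f(u)|^2:f\in F,\ \|f\|\le1\}.$$

This function increases with $F$. It equals $\sum_i|f_i(u)|^2$ for any orthonormal basis of $F$, so $\mathbb EK_F(u)=\dim F$. The monomials are orthogonal, with $\|u^\alpha\|^2=\alpha!/(d!\,h_d)$. Hence $K_{H_d}=h_d$.

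For a unit vector $v$, let $F_v$ consist of the polynomials in $H_d$ that vanish to order at least $td$ at $v$. In unitary coordinates with $v=e_1$, it is spanned by the monomials with $\alpha_2+\dots+\alpha_N\ge td$. Therefore

$$K_{F_v}(u)=h_d\,\mathbb P\{\operatorname{Bin}(d,1-|\langle u,v\rangle|^2)\ge td\}.$$

Let $F^{(d)}$ be the intersection of the $F_v$ over unit $v\in\mathcal A\mathcal V_r$. If $\operatorname{dist}^2(u,\mathcal A\mathcal V_r)<t$, some such $v$ has $1-|\langle u,v\rangle|^2<t$, and so $K_{F^{(d)}}(u)/h_d\to0$. This ratio never exceeds one. Consequently,

$$\limsup_{d\to\infty}\frac{\dim F^{(d)}}{h_d}\le\mathbb P\{\operatorname{dist}^2(u,\mathcal A\mathcal V_r)\ge t\}.\tag{4}$$

Orders of vanishing are preserved by linear changes of variables. We may therefore compute $\dim F^{(d)}$ with $\mathcal A$ equal to the identity.

By the Cauchy decomposition [8], $H_d$ is the direct sum of irreducible $GL_p\times GL_q$ modules $H_\mu$, one for each partition $\mu_1\ge\dots\ge\mu_p\ge\mu_{p+1}=0$ of $d$. The module $H_\mu$ is spanned by the translates of $\prod_kD_k^{\mu_k-\mu_{k+1}}$ under this group, where $D_k$ is the leading $k\times k$ minor. By Weyl's formula, its dimension is a constant depending on $p,q$ times

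$$\prod_{i<j\le p}(\mu_i-\mu_j+j-i)^2\prod_{i\le p<j\le q}(\mu_i+j-i).\tag{5}$$

By multilinearity, $D_k$ vanishes to order at least $k-r$ on $\mathcal V_r$. Since $\mathcal V_r$ is invariant under the group, every element of $H_\mu$ vanishes on it to order at least

$$\sum_{k>r}(k-r)(\mu_k-\mu_{k+1})=\sum_{k>r}\mu_k .$$

Thus $H_\mu\subset F^{(d)}$ whenever $\sum_{k>r}\mu_k>td$.

By (5) and convergence of Riemann sums, the probability measure with mass $\dim H_\mu/h_d$ at $\mu/d$ converges weakly to (2). So the left side of (4) is at least $\mathbb P\{\sum_{k>r}x_k>t\}$. Integrate over $t$ and multiply by $N$. Since the norm of a Gaussian vector is independent of its direction, the lemma follows. □

We return to real matrices. For a linear map $\mathcal A:\mathbb R^{p\times q}\to\mathbb R^N$ and a subspace $\mathcal U\subset\mathbb R^p$, let $\mathcal A(\mathcal U^q)$ be the image of the matrices whose columns lie in $\mathcal U$. Let $\mathcal E_r(\mathcal A)$ be the family of these images with $\dim\mathcal U=r$. Write $P_E$ for the orthogonal projection onto $E$.

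*Lemma 2:* Let $g\sim\mathcal N(0,I_N)$. For every $\mathcal A$,

$$\mathbb E\sup_{E\in\mathcal E_r(\mathcal A)}\|P_Eg\|^2\le rq+Cr\sqrt N.\tag{6}$$

If $\mathcal A$ is invertible, then also

$$\mathbb E\inf_{E\in\mathcal E_r(\mathcal A)}\|P_Eg\|^2\ge rq-Cr\sqrt N.\tag{7}$$

*Proof:* First let $\mathcal A$ be invertible, so that each $E$ has dimension $rq$. Put $z=(g+ig')/\sqrt2$, where $g'$ is an independent copy of $g$. The complexification of each $E$ lies in $\mathcal A\mathcal V_r$, so

$$\|P_Eg\|^2+\|P_Eg'\|^2\le2\{\|z\|^2-\operatorname{dist}^2(z,\mathcal A\mathcal V_r)\}.$$

Average over $g'$, take the supremum over $E$, and average over $g$. Lemma 1 gives

$$\mathbb E\sup_E\|P_Eg\|^2\le rq+2\sum_{k\le r}\mathbb E(\lambda_k-q)\le rq+C\min(r,p-r)\sqrt N.\tag{8}$$

The last step uses (3) and $\sum_{k\le p}\mathbb E(\lambda_k-q)=0$.

The orthogonal complement of $\mathcal A(\mathcal U^q)$ is $\mathcal A^{-\top}((\mathcal U^\perp)^q)$. Applying (8) to $\mathcal A^{-\top}$ and $p-r$ therefore proves (7).

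Finally, the supremum in (6) equals $\sup_{\operatorname{rank}M\le r}\{2\langle g,\mathcal AM\rangle-\|\mathcal AM\|^2\}$, which is lower semicontinuous in $\mathcal A$. Fatou's lemma extends (6) to singular maps. □

## III. Rank Selection

### A. Information Criterion for Every Weight

Lemma 2 suggests charging $q$ for each unit of rank. For $x\ge1$, define

$$\mathrm{IC}(r)=R_r+rq,\qquad \hat r=\min\{r\ge0:\mathrm{IC}(r)\le N+2\sqrt{Nx}+2x\}.\tag{9}$$

The minimum exists because $\mathrm{IC}(p)=N$.

*Theorem 1:* Under Assumption 1, let $B$ have rank $r_0$, and suppose that

$$\operatorname{sep}_W(B)\ge C\{(r_0+\sqrt x)\sqrt{pq}+x\}$$

for a sufficiently large absolute constant $C$. Then (9) satisfies $\mathbb P(\hat r\ne r_0)\le4e^{-x}$.

*Proof:* Put $\mathcal AM=W^{1/2}\operatorname{vec}(M)$ and $\theta=\mathcal AB$. Then $\mathcal A\hat B=\theta+g$, and

$$R_r=\inf_{E\in\mathcal E_r(\mathcal A)}\|(I-P_E)(\theta+g)\|^2 .$$

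We use the fact that each of the events $\chi^2_d>d+2\sqrt{dx}+2x$ and $\chi_d^2<d-2\sqrt{dx}$ has probability at most $e^{-x}$ [9].

*Case 1 ($\hat r>r_0$):* Some fixed $E\in\mathcal E_{r_0}(\mathcal A)$ contains $\theta$. Hence $R_{r_0}$ is bounded by a $\chi^2_{N-r_0q}$ variable, and this case has probability at most $e^{-x}$.

*Case 2 ($\hat r<r_0$):* Put $\Delta=(r_0+\sqrt x)\sqrt N+x$. For $r<r_0$, consider the 1-Lipschitz functions

$$f_1(g)=\sup_{E\in\mathcal E_r(\mathcal A)}\|P_{E+\mathbb R\theta}\,g\|,\qquad f_2(g)=\inf_{E\in\mathcal E_r(\mathcal A)}\|P_Eg\|.$$

If $\Pi$ projects onto $\theta^\perp$, then $E+\mathbb R\theta$ is the orthogonal sum of $\mathbb R\theta$ and $\Pi E$. Applying (6) to $\Pi\mathcal A$ and (7) to $\mathcal A$ gives

$$\mathbb Ef_1^2\le rq+C\Delta,\qquad \mathbb Ef_2^2\ge rq-C\Delta .$$

Both functions have variance at most one and second moment at most $N$. Apply Gaussian concentration with deviation $\sqrt{2(x+r+1)}$. Outside an event of probability $2e^{-x-r-1}$,

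$$f_1^2\le rq+C\Delta,\qquad f_2^2\ge rq-C\Delta.\tag{10}$$

Thus, with probability at least $1-3e^{-x}$, (10) holds for all $r<r_0$, and $\|g\|^2\ge N-2\sqrt{Nx}$.

On this event, take $r<r_0$ and $E\in\mathcal E_r(\mathcal A)$, and write $\theta_\perp=(I-P_E)\theta$. We have $\|\theta_\perp\|^2\ge\operatorname{sep}_W(B)$ and

$$\langle g,\theta_\perp\rangle^2=\|\theta_\perp\|^2\big(\|P_{E+\mathbb R\theta}\,g\|^2-\|P_Eg\|^2\big)\le C\Delta\|\theta_\perp\|^2 .$$

It follows that

$$\begin{aligned}\|(I-P_E)(\theta+g)\|^2&=\|g\|^2-\|P_Eg\|^2+\|\theta_\perp\|^2+2\langle g,\theta_\perp\rangle\\&\ge N-rq+\tfrac12\operatorname{sep}_W(B)-C\Delta .\end{aligned}$$

Under the stated separation, $\mathrm{IC}(r)$ exceeds the threshold in (9) for every $r<r_0$. Combining the two cases proves the theorem. □

### B. Lower Bound for Diagonal Weights

We next show that the factor $r_0$ is necessary. The idea is to store about $rp$ bits in a matrix of rank $r$. Accurately measured entries force these bits to satisfy a checksum, while the bits themselves are seen only through heavy noise. One extra unit of rank allows a wrong checksum. Repairing it requires changing a constant fraction of the bits, yet the data cannot reveal that it is wrong.

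We begin with the checksum. For integers $L,\ell\ge1$, put

$$K=\lceil1.8^L\rceil,\qquad a=(200\ell)^{-1/4}.$$

Let $\sigma\in\{0,1\}^L$, $\xi_1,\dots,\xi_L\in\{\pm1\}^\ell$, and $t\in\{0,\dots,K-1\}$ be independent and uniform. Given these, let $Y_b\sim\mathcal N(a\sigma_b\xi_b,I_\ell)$ independently for $b\le L$. For $w\in\{0,\dots,K-1\}^L$, define

$$h_w(\sigma)=\sum_bw_b\sigma_b\bmod K .$$

Let $D(\sigma,\sigma')=\#\{b:\sigma_b=1,\ \sigma'_b=0\}$. Call $(\sigma,t)$ *far* if $D(\sigma,\sigma')>L/50$ for every $\sigma'$ with $h_w(\sigma')=t$. We write TV for the total variation distance between laws.

*Lemma 3:* If $w$ is uniform, then

$$\mathbb E_w\Big[\mathrm{TV}\big((Y,h_w(\sigma)),(Y,t)\big)+\mathbb P\{(\sigma,t)\text{ is not far}\}\Big]\le2e^{-L/40}.\tag{11}$$

*Proof:* The chi-square divergence of the law of $Y_b$ given $\sigma_b=1$ from its law given $\sigma_b=0$ is $\cosh(a^2)^\ell-1\le e^{1/400}-1$. Their TV distance is therefore below $0.026$. The larger of the two posterior probabilities of $\sigma_b$ thus has mean at most $0.513$. The posterior $\pi$ of $\sigma$ is a product measure, so

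$$\mathbb E\sum_\sigma\pi(\sigma)^2\le0.513^L .$$

For $\sigma\ne\sigma'$, we have $\mathbb P_w\{h_w(\sigma)=h_w(\sigma')\}=1/K$. Expanding the square gives

$$\mathbb E_w\sum_{s=0}^{K-1}\{\pi(h_w^{-1}(s))-1/K\}^2\le\sum_\sigma\pi(\sigma)^2 .$$

By the Cauchy–Schwarz and Jensen inequalities, the first term in (11) contributes at most $\frac12(K\cdot0.513^L)^{1/2}\le e^{-L/40}$.

For every $w$, a union bound and Markov's inequality bound the second term by

$$\frac{10^{L/50}}{K}\sum_{\sigma'}\mathbb E\,10^{-D(\sigma,\sigma')}=\frac{10^{L/50}\,1.55^L}{K}\le e^{-L/40}.\qquad\square$$

*Theorem 2:* Let $20\le r\le p/2$. There is a diagonal $W$ with the following property under Assumption 1. For every estimator $\hat r$, some $B$ of rank $r$ or $r+1$ satisfies

$$\operatorname{sep}_W(B)\ge c\,r\sqrt{pq}\qquad\text{and}\qquad\mathbb P_B(\hat r\ne\operatorname{rank}B)\ge\tfrac12-2e^{-crp}.$$

*Proof:* Put

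$$m=\lfloor p/20\rfloor,\quad\nu=\lfloor r/10\rfloor,\quad\ell=\lfloor q/p\rfloor,\quad L=\lfloor m\nu/2\rfloor .$$

Then $\nu\le m$ and $L\ge crp$. Fix a $w$ for which the bracket in (11) is at most $2e^{-L/40}$. Set

$$\Lambda=(2qLK)^3,\qquad\eta=\Lambda^{-C_0},\qquad\varepsilon=\eta/\Lambda,\tag{12}$$

where $C_0$ is a large absolute constant fixed in Step 4.

*Step 1 (variances).* We start from matrices of rank $r$ of the form

$$\begin{pmatrix}I_r&V\\U&UV\end{pmatrix}.\tag{13}$$

The columns of $U$ and the rows of $V$ are indexed by $r$ *inner coordinates*.

Each position in (13) receives a fixed positive *scale*, equal to one unless stated otherwise. The *reading* of an entry is its value divided by its scale. Each position also receives a type, which determines the noise in its reading and hence defines $W$.

| Type | Standard deviation of the reading |
|---|---|
| hidden | $\Lambda$ |
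| noisy | $1$ |
| checked | $\eta$ |
| structural | $\eta\,\Omega^{-3}$ |

Here $\Omega\ge1$ is the maximum of the scales assigned in Steps 2 and 3 and their reciprocals. The entries of $I_r$ are structural. Entries of $U$ and $V$ not specified below are zero and structural. Entries of $UV$ not specified below are hidden, with scale $\Omega^2$.

*Step 2 (storing the bits).* Divide the leading parts of $U$ and $V$ into blocks of sizes $2\times2$ and $2\times(2+\ell)$. A *cell* is a triple $b=(i,k,j)$ with $1\le i\le m$, $1\le k\le\nu$, and $j=i+k$. It owns block $(i,k)$ of $U$, block $(k,j)$ of $V$, and block $(i,j)$ of $UV$. No block has two owners. Discard one cell if necessary, so that $2L$ remain.

A cell holds a bit $\sigma_b$ and a vector $v_b\in[-1,1]^\ell$. Its blocks in $U$ and $V$ have as readings the two factors in

$$\begin{pmatrix}\sigma_b&1\\1&\sigma_b\end{pmatrix}\begin{pmatrix}1-\sigma_b&1&v_b^\top\\1&1-\sigma_b&0\end{pmatrix}=\begin{pmatrix}1&1&\sigma_bv_b^\top\\1&1&v_b^\top\end{pmatrix}.\tag{14}$$

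In the factors, the constants are checked and the other entries are hidden. In the product, the four ones are checked and the entries $\sigma_bv_b^\top$ are noisy.

Give the two factors the scales $\varepsilon^{(i+k)^2}$ and $\varepsilon^{-2jk}$. Give the checked and noisy entries of the product the scale $\varepsilon^{2ij-j^2}$. Inner block $k'$ then contributes to those product readings with the factor

$$\varepsilon^{(i+k')^2-2jk'+j^2-2ij}=\varepsilon^{(i+k'-j)^2}.$$

This is one for $k'=k$ and at most $\varepsilon$ otherwise. Hence the checked and noisy readings agree with (14) up to *cross terms* of total size at most $r\varepsilon$.

Call $L$ of the cells signal cells. They hold the bits of $\sigma$ and the vectors $v_b=a\xi_b$ from Lemma 3, and have coefficients $\gamma_b=w_b$. The other $L$ are carry cells, with $v_b=0$ and $\gamma_b=-K$. Set the first $\lfloor\sum_{\text{signal}}w_b\sigma_b/K\rfloor$ carry bits to one and the rest to zero. Then

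$$\sum_{\text{all cells}}\gamma_b\sigma_b=h_w(\sigma).\tag{15}$$

*Step 3 (storing the checksum).* By "row $i$" we mean the first row of block row $i$ of $U$. Let $S_i$ be the part of the sum (15) from block rows $1,\dots,i$, with $S_0=0$. Use three further inner coordinates, labeled $0$, $1$, and $*$.

- Row $i$ holds $S_{i-1}$ in coordinate $(i-1)\bmod2$, $S_i$ in coordinate $i\bmod2$, and a checked $1$ in coordinate $*$. The entries $S_0$ and $S_m$ are checked. The other partial sums are hidden.
- For each $i\le m$, add a column to $V$. For each cell $b=(i,k,j)$, it has the checked reading $\gamma_b$, with scale $\varepsilon^{-(i+k)^2}$, in the first coordinate of inner block $k$. It has checked entries $1$ and $-1$ in coordinates $(i-1)\bmod2$ and $i\bmod2$. Its product with row $i$ is zero and is checked.
- For each $i<m$, add a column with a checked $1$ in coordinate $i\bmod2$ and a hidden $-S_i$ in coordinate $*$. Its products with rows $i$ and $i+1$ are zero and are checked.

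The construction uses $2m\le p-r$ rows of $U$ and $2\nu+3\le r$ inner coordinates. It uses at most $2m(2+\ell)+2m\le0.4q\le q-r$ columns of $V$. It therefore fits in (13).

Define two priors. Under $\pi_0$, draw $\sigma,\xi$ uniformly, form (13), and put $t=h_w(\sigma)$. Under $\pi_1$, draw $\sigma,\xi,t$ uniformly conditional on $(\sigma,t)$ being far, form (13), and overwrite the single entry $S_m$ by $t$. The resulting matrix has rank at most $r+1$. Under either prior, all readings are at most $q(2LK)^2$ in absolute value.

If no far pair exists, then $2e^{-L/40}\ge1$. The probability bound is then vacuous, and only the separation under $\pi_0$ is needed.

*Step 4 (separation).* Let $B$ come from either prior, and suppose that

$$M=\begin{pmatrix}A'&V'\\U'&T'\end{pmatrix},\qquad\operatorname{rank}M\le r,\qquad\|M-B\|_W^2\le N .$$

Each reading of $M$ is within $q$ standard deviations of the corresponding reading of $B$. In particular, all readings of $M$ are at most $2q\Lambda$ in absolute value, and

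$$\|A'-I_r\|_{\rm op}\le q^2\eta\,\Omega^{-3}\le1/2 .$$

Hence $M$ has rank exactly $r$, and $T'=U'A'^{-1}V'$. This already shows that $\operatorname{sep}_W(B)\ge N\ge r\sqrt{pq}$ under $\pi_0$.

Write $\approx$ for equality up to $\Lambda^C\eta$, where $C$ does not depend on $C_0$. In $U'A'^{-1}V'$, replace $A'$ by $I_r$ and the structural entries of $U',V'$ by zero. This changes each entry by at most $\Lambda^C\Omega^2\cdot\eta\,\Omega^{-3}$, and each reading by at most $\Lambda^C\eta$. In the checked and noisy product readings, we may also drop the cross terms and replace checked factors by their prescribed values, with an error of the same form.

In one cell, let $x_1,x_2$ and $y_1,y_2$ be the readings of $M$ on the diagonals of the two factors in (14). The four checked products give

$$x_1y_1\approx0,\quad x_2y_2\approx0,\quad x_1+y_2\approx1,\quad x_2+y_1\approx1 .$$

Thus $x_1(1-x_2)\approx0$ and $x_2(1-x_1)\approx0$. Subtracting gives $x_1\approx x_2$, and then $x_1(1-x_1)\approx0$. So $x_1\approx\sigma_b'$ for some $\sigma_b'\in\{0,1\}$. If $\sigma_b'=0$, all noisy readings of $M$ in this cell are $\approx0$.

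The checks in Step 3 make the two copies of each partial sum approximately equal, and they enforce the recursion for the sums. Telescoping gives

$$\sum_b\gamma_b\sigma_b'\approx t .$$

Since $a\ge1/\Lambda$, we can fix $C_0$ so that all these errors are below $a/4$. Both sides of the last relation are integers, so they are equal. Reducing modulo $K$ shows that the signal bits $\sigma'$ satisfy $h_w(\sigma')=t$.

Under $\pi_1$, more than $L/50$ signal cells therefore have $\sigma_b=1$ and $\sigma_b'=0$. In each of them, all $\ell$ noisy readings of $B$ and $M$ differ by at least $a/2$. Hence

$$\min_{\operatorname{rank}M\le r}\|M-B\|_W^2\ge\min\Big\{N,\frac{L\ell a^2}{200}\Big\}\ge c\,r\sqrt{pq}.\tag{16}$$

So $B$ has rank exactly $r+1$ and the required separation.

*Step 5 (indistinguishability).* Divide every observation by its standard deviation. Then replace the means of the hidden entries by zero and delete the cross terms. The mean vector moves by at most

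$$q\cdot\frac{q(2LK)^2}{\Lambda}+q\cdot\frac{r\varepsilon}{\eta}\le\frac1K .$$

Under each prior, the law of the data therefore changes by at most $1/(2K)$ in TV.

The modified data consist of $Y$, a noisy observation of $t$, and independent Gaussian variables with fixed means. They arise from $(Y,t)$ by the same random mechanism under both priors. Conditioning on the far event changes a law by at most the probability of its complement. By the choice of $w$, the two marginal laws of $\hat B$ are at TV distance at most

$$2e^{-L/40}+1/K\le4e^{-L/40}.$$

The average of the error probabilities of $\hat r$ under the two priors is thus at least $\frac12-2e^{-L/40}$. □

### C. Weights With Polynomial Condition Number

The preceding construction uses extreme variances for two reasons: the scales suppress cross terms, and the checksum is very long. Both can be avoided at a small cost in the rate.

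*Theorem 3:* Let $p$ exceed an absolute constant, and let $\log^2p\le r\le p/2$. There is a diagonal $W$ with condition number at most $q^C$ that has the following property under Assumption 1. For every estimator $\hat r$, some $B$ of rank $r$ or $r+1$ satisfies

$$\operatorname{sep}_W(B)\ge re^{-C\sqrt{\log r}}\sqrt{pq}\qquad\text{and}\qquad\mathbb P_B(\hat r\ne\operatorname{rank}B)\ge\tfrac12-2p^{-2}.$$

*Proof:* Keep $m,\nu,\ell$, the definitions (12), the types of Step 1, and the blocks (14). Now take $L=\lceil160\log p\rceil$ and let every scale be one. Then $\Omega=1$ and $\Lambda\le q^C$, which gives the condition number.

*Cells.* By Behrend's theorem [10], there is a set $\mathcal S\subset\{1,\dots,\lfloor\nu/2\rfloor\}$ with no nontrivial three-term arithmetic progression and with $|\mathcal S|\ge re^{-C\sqrt{\log r}}$. Index the inner blocks modulo $\nu$, and take as cells

$$(i,\ (i+s)\bmod\nu,\ i+2s),\qquad 1\le i\le m,\ s\in\mathcal S .$$

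Again no block has two owners. Suppose blocks $(i,k)$, $(k,j)$, and $(i,j)$ are owned by cells with parameters $s_1,s_2,s_3$. Then $s_1+s_2\equiv2s_3\pmod\nu$. Both sides lie in $[2,\nu]$, so they are equal, and $s_1=s_2=s_3$. Hence there are no cross terms.

*Groups.* Let $J=\lfloor|\mathcal S|/(4L)\rfloor$, which is at least one for large $p$. Color the inner blocks independently and uniformly with the $2J$ colors $(\kappa,\text{signal})$ and $(\kappa,\text{carry})$, for $1\le\kappa\le J$.

In each block row, the number of cells of a given color is binomial with mean at least $2L$. It is below $L$ with probability at most $e^{-L/4}$. A union bound gives a coloring with at least $L$ cells of every color in every block row. Retain exactly $L$ of each.

This gives $mJ$ groups $(i,\kappa)$, each with $L$ signal and $L$ carry cells. Give each signal-colored inner block $k$ an independent uniform coefficient $\gamma_k\in\{0,\dots,K-1\}$, and give each carry-colored block $\gamma_k=-K$. Every group then sees a uniform vector $w$. We can therefore fix the coefficients so that the brackets in (11), summed over the groups, total at most $2mJe^{-L/40}$.

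Fill the groups independently as in Step 2, and write $h_{i\kappa}$ for their checksums.

*Checks.* Replace Step 3 by the following. For each $\kappa\le J$, add one inner coordinate and one column of $V$. Add also one control row to $U$.

- New column $\kappa$ has a checked $\gamma_k$ in the first coordinate of each inner block $k$ colored $(\kappa,\cdot)$, and a hidden entry $z_\kappa$ in new coordinate $\kappa$.
- Row $i$ has a hidden entry $s_{i\kappa}$ in new coordinate $\kappa$. Its product with new column $\kappa$ is $t_{i\kappa}=h_{i\kappa}+s_{i\kappa}z_\kappa$ and is checked.
- The control row has checked ones in all new coordinates. Its product with new column $\kappa$ is $z_\kappa$ and is checked.

Since $J\le\nu\le m$, the construction again fits in (13).

Under $\pi_0$, set all $z_\kappa$ and $s_{i\kappa}$ to zero. Under $\pi_1$, draw the signal bits and $t_{i\kappa}$ of each group uniformly, conditional on being far. Set $z_\kappa=1$ and $s_{i\kappa}=t_{i\kappa}-h_{i\kappa}$, and then overwrite the $J$ checked products in the control row by zero. Only one row changes, so the rank is at most $r+1$.

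*Separation and indistinguishability.* For a matrix $M$ as in Step 4, the control row forces $z_\kappa'\approx0$. As $|s'_{i\kappa}|\le2q\Lambda$, also $s'_{i\kappa}z'_\kappa\approx0$. The bits of $M$ in every group therefore have checksum $t_{i\kappa}$. The rest of Step 4 applies to each group, and (16) becomes

$$\min\Big\{N,\frac{mJL\ell a^2}{200}\Big\}\ge c\,|\mathcal S|\sqrt{pq}.$$

Step 5 applies with the vector of all checksums in place of $t$. Since TV is subadditive over independent groups, the two marginal laws are within $4mJe^{-L/40}\le4p^{-2}$ of each other. □

### D. Minimax Separation

We now combine the bounds. The Kronecker case is of a familiar type [2], [11], and we include its proof for comparison.

*Theorem 4:* Under Assumption 1, let $1\le\bar r\le p\le q$. For every Kronecker weight $W=W_2\otimes W_1$, with $W_1$ and $W_2$ positive definite of orders $p$ and $q$,

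$$c\sqrt{pq}\le\delta(\bar r,W)\le C\sqrt{pq}.\tag{17}$$

In contrast,

$$c\,\bar r\sqrt{pq}\le\sup_{W\text{ diagonal}}\delta(\bar r,W)\le\sup_W\delta(\bar r,W)\le C\,\bar r\sqrt{pq}.\tag{18}$$

*Proof:* The map $M\mapsto W_1^{1/2}MW_2^{1/2}$ preserves rank, so it suffices to prove (17) for $W=I$. Write $\hat B=B+G$, and let the columns of $Q$ be an orthonormal basis of the row space of $B$. By [7, Th. 4.6.1], there is an absolute $C_1$ such that, with probability at least $3/4$, both $\|GG^\top-qI\|_{\rm op}$ and $\|GQ\|_{\rm op}^2$ are at most $C_1\sqrt N$.

On this event, a unit vector $u$ orthogonal to the column space of $B$ has $\|u^\top\hat B\|^2\le q+C_1\sqrt N$. A unit vector in that space has

$$\|u^\top\hat B\|^2\ge\tfrac12\|u^\top B\|^2-2\|GQ\|_{\rm op}^2+\|u^\top G\|^2\ge\tfrac12\operatorname{sep}_I(B)+q-3C_1\sqrt N .$$

Counting the eigenvalues of $\hat B\hat B^\top$ above $q+C_1\sqrt N$ thus recovers the rank when $\operatorname{sep}_I(B)>8C_1\sqrt N$.

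For the lower bound in (17), compare $B=0$ with $B=\beta uv^\top$, where $u,v$ have independent random signs and $\beta^4N=1/2$. The separation is $\sqrt{N/2}$. With independent copies $u',v'$, one plus the chi-square divergence equals

$$\mathbb Ee^{\beta^2\langle u,u'\rangle\langle v,v'\rangle}\le\mathbb Ee^{\beta^4q\langle u,u'\rangle^2/2}\le(1-\beta^4N)^{-1/2}=\sqrt2 .$$

The TV distance is below $1/3$, so every estimator has worst-case error above $1/4$.

The upper bound in (18) is Theorem 1 with $x=3$. If $\bar r$ exceeds a large absolute constant, the lower bound is Theorem 2 with $r=\lfloor\bar r/2\rfloor$. For the remaining $\bar r$, it follows from (17) with $W=I$. □

## IV. Discussion

### A. Related Work

Bunea *et al.* [2], Giraud [3], and Bing and Wegkamp [4] study rank-penalized multivariate regression in high dimensions, where the loss has Kronecker form. The scale $\sqrt{pq}$ appears in singular subspace estimation [11]. Cai *et al.* [12] obtain minimax rates for rank detection in sparse spiked covariance models. For heteroscedastic data, whitening [13] and row and column rescaling [14] lead to spectral rank estimates, whose guarantees are expressed through singular values. Theorem 2 shows that no procedure achieves the Kronecker rate in the likelihood metric for every variance profile.

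The statistic $R_r$ is the minimum distance statistic of Cragg and Donald [15], who study it in fixed dimension. Rule (9) is a sequential test of that type, calibrated with $(p-r)q$ rather than $(p-r)(q-r)$ degrees of freedom. Kronecker structure is also known to matter for the calibration of related tests [16]. Theorem 4 concerns the signal needed by any procedure, however it is calibrated.

The proofs draw on several earlier ideas. Lemma 1 combines the localization of polynomials with prescribed vanishing, familiar from partial Bergman kernels [17], with the theory of determinantal ideals in [8]. General covering bounds for algebraic sets [18] contain logarithms of the ambient dimension and do not provide the centering at $rq$ needed in Lemma 2.

Lemma 3 is a privacy amplification argument [19] with the subset sum hash of [20]. The quadratic scaling in Step 2 is Strassen's degeneration of matrix multiplication [21]. The progression-free layout in Theorem 3 is due to Ruzsa and Szemerédi [22]. Encoding combinatorial problems in partially specified matrices is established in computational hardness proofs [23], [24]. Here the encoding holds order $rp$ bits and yields a bound that no amount of computation can overcome.

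### B. Implementation

1) Criterion (9) needs only $W$ and $x$. If $W=nW_0$, with $p,q,B,W_0$ fixed, then $x=\log n$ gives error probability at most $4/n$ for all large $n$.
2) Computing $R_r$ is NP-hard in general [24]. Theorem 1 concerns the global minimum and does not provide a fast algorithm.
3) For logistic and quantile regression, Assumption 1 is an approximation and $W$ must be estimated. Those two sources of error are not analyzed here.
4) The lower bounds concern specially constructed variance profiles. A particular non-Kronecker weight may be much easier.

## V. Conclusion

In the Gaussian model with known covariance, we have determined the worst-case separation needed to select the rank of a matrix. It is of order $\bar r\sqrt{pq}$, compared with $\sqrt{pq}$ under the Kronecker structure assumed by PMLSA. An explicit criterion attains the larger order, and independent entries with unequal variances already make it necessary.

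Three questions remain open: to characterize $\delta(\bar r,W)$ for an individual weight, to decide whether the factor $e^{-C\sqrt{\log r}}$ in Theorem 3 can be removed, and to find the separation attainable in polynomial time.
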